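# Certifying Stability and Dissipativity of Interconnected Systems from Noisy Local Data via Complexified Hankel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how measurement noise in locally collected data propagates through a network of $N$ linear time-invariant (LTI) subsystems. We assume a known interconnection, local laws of known structure, locally exciting data, and Gaussian noise of known covariance. Each subsystem adds simulated *imaginary* noise to its Hankel matrix and fits its own law from $T$ samples. For bounded local constants and polynomially bounded global ones, the resulting model has $\mathcal H_\infty$ error $O(\gamma h\sqrt{\log N/T})$ once $T\gtrsim h^2\log N$. Here $\gamma$ is the total gain of the network, and $h$ is a local gain that can be smaller by a factor of order $\sqrt N$. The model certifies its own accuracy and the stability of the true network, and it yields a modified supply rate that is valid under every controller. The error and the sample size are minimax optimal for this data model, up to constants. On a family of sparse networks, $O(\log N)$ samples suffice, whereas certifying any product of local confidence sets requires $\Omega(N)$.

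## I. Introduction

Large industrial processes are monitored unit by unit. Data are therefore local, while stability and disturbance rejection are properties of the whole plant. Building on the fundamental lemma [2], Yan, Bao and Huang [1] combine local Hankel matrices with a known network interconnection, and impose performance by attaching a virtual dissipative system. Their data are exact. They close by asking how dissipativity should be modified for noisy data, given that the interconnection may exacerbate the local approximation errors.

Existing guarantees treat these errors in the worst case. For a single system, one certifies every model that is compatible with a noise bound [3], [4]. Steentjes, Lazar and Van den Hof [5] extend this to networks by certifying all combinations of compatible subsystems; see [6], [7] for recent compositional designs. For process noise, Fattahi, Matni and Sojoudi [9] extend [8] to sparse networks and obtain sample sizes that are sublinear in the dimension. Their guarantee still requires the parameter error to be below the inverse of a network-wide gain bound. Since local errors decay like $T^{-1/2}$, such arguments need $T$ of order $\gamma^2$ for a network of gain $\gamma$. Slow collective modes make $\gamma$ grow with the size of the plant.

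In this paper, we show that this dependence can be avoided. Under the assumptions listed in the abstract, the relevant quantity is the *local gain* $h$, the largest gain between one signal and the whole network. Theorem 1 gives a model, an error bound and a stability test that need about $h^2\log N$ samples. The test uses no prior knowledge of stability or of any gain of the true network. Theorem 2 gives matching minimax lower bounds. Corollary 3 and Theorem 4 supply the modified dissipativity condition asked for in [1] and a control design based on it. Proposition 5 shows that the saving over products of local confidence sets, and over ordinary least squares, can be exponential. To the best of our knowledge, these are the first such results for interconnected systems.

The construction draws on several earlier ideas. Removing bias with imaginary noise is due to Stefanski [10]; see also [11]. Other bias corrections in high dimensions appear in [12], [13]. Sums of squared gains are known to govern mean-square stability under temporally white uncertainty [14], whereas estimation errors are constant in time. Following a resolvent along a Brownian path is a technique from random matrix theory [15]. The new step is to show that the local gain controls its own fluctuations along this path, in both directions. This is what turns an estimate into a certificate.

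Section II formulates the problem. Section III presents the certificate, and Section IV its optimality. Section V treats control design, Section VI compares methods on an example, and Section VII concludes.

**Notation.** The symbols $A^\top$ and $A^*$ denote the transpose and the conjugate transpose, and $\mathrm j=\sqrt{-1}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The operators $\operatorname{col}$ and $\operatorname{diag}$ stack vertically and diagonally, and $\mathbf 1$ is the vector of ones. Transfer matrices are written in the variable $\zeta$, which stands for the delay $\sigma^{-1}$. They are stable if they have no poles in $\mathbb D=\{|\zeta|\le1\}$, and $\|\cdot\|_\infty$ is the maximum of the norm over $\mathbb D$.

## II. Preliminaries and Problem Formulation

### A. Interconnected Behaviors

The subsystems are described by $N$ scalar laws with unknown coefficients,

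$$y^i(k)=\theta^ix^i(k),\qquad \theta^i\in\mathbb R^{1\times p_i},\quad p_i+1\le p. \tag{1}$$

The regressor $x^i$ collects present and past local variables, including interconnecting ones. A subsystem with several outputs contributes several laws. As in [1], the network interconnection is a known dynamical system, which we write as

$$\begin{bmatrix}x\\ v\end{bmatrix}=F(\sigma^{-1})\begin{bmatrix}y\\ u\end{bmatrix},\qquad F=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix}. \tag{2}$$

Here $u$ contains the free variables and $v$ the outputs of interest. The matrix $F$ is real, rational and stable, and typically consists of wiring and delays. Let $n$ be its number of rows plus its number of columns, and let $\kappa\ge\max\{1,\|dF/d\zeta\|_\infty\}$.

Put $\Theta=\operatorname{diag}\{\theta^i\}_{i=1}^N$. We call $\Theta$, real or complex, *stable* if $I-F_{11}(\zeta)\Theta$ is invertible on $\mathbb D$. Add an equation error $e$ to (1), so that $y=\Theta x+e$. The transfer matrix from $\operatorname{col}(e,u)$ to $\operatorname{col}(x,v)$ is then

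$$M=(I-F\bar\Theta)^{-1}F=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&G\end{bmatrix},\qquad \bar\Theta=\operatorname{diag}(\Theta,0). \tag{3}$$

We denote its first block column by $M_c$ and its first block row by $M_r$.

### B. Dissipativity

A behavior is *dissipative* with respect to a supply rate $s$ if $\sum_{k=0}^{k_1}s(k)\ge0$ for all $k_1\ge0$ and all trajectories that start at rest. This is the property provided by a nonnegative storage function that vanishes at rest. The supply rate may be dynamic, such as a quadratic difference form (QdF) [1], [18].

### C. Problem Formulation

For each law we select the rows of a local Hankel or mosaic-Hankel matrix that correspond to $x^i$ and $y^i$. Without noise, this gives a matrix with $T$ columns,

$$\mathcal H^i=\operatorname{col}(X^i,Y^i),\qquad Y^i=\theta^iX^i.$$

Only $\mathcal H^i+\Xi^i$ is recorded. Let the vector $\xi$ list all entries of all the noise matrices $\Xi^i$. We make two assumptions throughout.

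**(A1)** The matrices $\mathcal H^i$ are deterministic, or independent of $\xi$. They satisfy $X^iX^{i\top}\ge\lambda TI$, and $1+\|\theta^i\|^2\le\beta^2$, for known constants $\lambda,\beta>0$.

**(A2)** The noise is $\xi\sim\mathcal N(0,\Omega)$, where $\Omega$ is known and $\Omega\le\varsigma^2I$ with $\varsigma>0$.

Assumption (A1) concerns local excitation only. Assumption (A2) allows noisy regressors, colored noise, shared sensors and the repeated entries of a Hankel matrix. For instance, if sensor samples have independent errors of variance $\varsigma_0^2$ and each is used in at most $D$ entries, one may take $\varsigma^2=D\varsigma_0^2$.

**Example 1.** Let $W$ be a real symmetric $\ell\times\ell$ matrix with $W\mathbf 1=\mathbf 1$ and all other eigenvalues in $[0,1/2]$. It can be sparse, as is the squared transition matrix of a suitable bounded-degree expander graph. Let $g\ge\max\{2,\sqrt\ell\}$. Consider $r$ groups of $\ell$ units, so that $N=r\ell$, with

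$$x(k+1)=(1-1/g)(I_r\otimes W)x(k)+y(k)+u(k),\qquad y^i=\theta^ix^i,\qquad v=x,$$

and $|\theta^i|\le1$. All four blocks of $M$ equal $\zeta(I-\zeta A)^{-1}$, where $A=(1-1/g)(I_r\otimes W)+\Theta$. Stability of $\Theta$ means that $A$ is Schur. For $\Theta=0$, each group has a collective mode with time constant about $g$.

We take $X^i=\mathbf 1^\top$ and $\Omega=\varsigma^2I$. Such data arise from $T$ short records started at $x=\mathbf 1$, or from one record in which an unrecorded input holds the plant at that point. One may use $\lambda=1$, $p=\beta=2$, $n=4N$ and $\kappa=2g^2$. ∎

**Problem 1.** Given $F$, the noisy local data and a failure probability $\eta\in(0,1)$, find

1. a test that accepts an unstable network with probability at most $\eta$;
2. a model and a modified supply rate such that, upon acceptance, dissipativity of the controlled model implies the desired dissipativity of the controlled network, with the same confidence.

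Furthermore, determine how many samples are needed for acceptance.

## III. Interconnection of Approximate Behaviors

### A. Local and Total Gain

For stable $\Theta$, define the *total gain* $\gamma$ and the *local gain* $h$ by

$$\gamma=\max\{1,\|M_c\|_\infty,\|M_r\|_\infty\},\qquad h=\max\Big\{1,\ \max_l\|M_ce_l\|_\infty,\ \max_l\|e_l^\top M_r\|_\infty\Big\},$$

where the $e_l$ are standard basis vectors. For unstable $\Theta$, put $h=\gamma=\infty$. A column of $M_c$ describes how an error in one law affects the network. A row of $M_r$ describes how the network affects one local signal. Comparing the spectral and Frobenius norms gives

$$h\le\gamma\le\sqrt n\,h. \tag{4}$$

**Example 2 (Example 1 continued).** Suppose that $\Theta$ is constant on each group, with values in $[0,1/(2g)]$. On each group, $A$ has the eigenvector $\mathbf 1/\sqrt\ell$ with eigenvalue in $[1-1/g,\,1-1/(2g)]$. Its other eigenvalues lie in $[0,3/4]$. Hence every row and column of $G$ has squared $\mathcal H_\infty$ norm between $g^2/\ell$ and $4g^2/\ell+16$. With $h_0=g/\sqrt\ell$, it follows that

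$$h_0\le h\le7h_0,\qquad g\le\gamma\le3g. \tag{5}$$

A mode that is spread over many units thus contributes much less to $h$ than to $\gamma$. ∎

### B. Complexified Hankel Matrices

The following observation motivates the construction. A parameter error $\Delta$ changes $M$ by

$$M_c\Delta M_r+M_c\Delta M_{11}\Delta M_r+\cdots.$$

Independent local errors largely cancel in the first term. The second term contains their squares, which add up coherently if the errors are real. The square of a circular complex error, however, has mean zero, and so do all its higher powers.

We therefore simulate an independent $\xi'\sim\mathcal N(0,\Omega)$, arrange it into matrices $\Xi'^i$, and let each subsystem compute

$$\begin{bmatrix}\tilde X^i\\ \tilde Y^i\end{bmatrix}=(\mathcal H^i+\Xi^i)+\mathrm j\,\Xi'^i,\qquad \hat\theta^i=\tilde Y^i\tilde X^{i\top}\big(\tilde X^i\tilde X^{i\top}\big)^{-1}. \tag{6}$$

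It is essential that (6) uses transposes *without conjugation*. Let $\hat M,\hat G,\hat h,\hat\gamma$ be the quantities associated with $\hat\Theta=\operatorname{diag}\{\hat\theta^i\}$. If an inverse in (6) does not exist, put $\hat h=\infty$.

The local accuracy is described by

$$\nu=\frac{\varsigma^2}{\lambda},\qquad m=1+\sqrt{8p\nu},\qquad B=3\beta m^2,\qquad \delta=18\beta m^3\sqrt{\frac{p\nu}{T}}.$$

The size of the network enters only through a logarithm:

$$K=\left\lceil\frac{\kappa nB^2}{\delta^3}\right\rceil,\qquad \Lambda=\ln\frac{3Kn^2}{\eta},\qquad \alpha=\delta\sqrt\Lambda.$$

All these constants are known to the designer. Their numerical factors have not been optimized.

**Theorem 1.** *Let (A1) and (A2) hold and let $T\ge\Lambda$. For every true $\Theta$, stable or not, the following statements hold together with probability at least $1-\eta$ over $\xi$ and $\xi'$.*

*(i) If $24\alpha h\le1$, then $\hat\Theta$ is stable and*

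$$|\hat h-h|\le h/4,\qquad|\hat\gamma-\gamma|\le\gamma/4,\qquad\|\hat M-M\|_\infty\le6\alpha h\gamma.$$

*(ii) If the model passes the test*

$$48\,\alpha\hat h\le1, \tag{7}$$

*then $24\alpha h\le1$. In particular, the true network is stable and*

$$\|\hat M-M\|_\infty\le\varepsilon:=11\,\alpha\hat h\hat\gamma. \tag{8}$$

*(iii) If $60\alpha h\le1$, then (7) is passed and $\varepsilon\le18\alpha h\gamma$.*

*Proof.* See Appendix A.

Suppose that $p,\beta,\nu$ are bounded and that $n,\kappa,T,1/\nu$ are at most polynomial in $N$. Then $\Lambda=O(\ln(N/\eta))$. For a suitable constant $C$, the theorem gives acceptance and accuracy as follows:

$$T\ge C(1+\nu h^2)\ln\frac N\eta\quad\Longrightarrow\quad\text{(7) holds and }\ \frac{\varepsilon}{\gamma}\le Ch\sqrt{\frac{\nu\ln(N/\eta)}{T}}. \tag{9}$$

The product $\|\hat\Theta-\Theta\|\,\gamma$ may be arbitrarily large in this regime, so (9) lies beyond the range of the small-gain argument. The fits (6) are local. The test (7) is an offline computation of $\mathcal H_\infty$ norms on the assembled model.

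**Remark 1.** Suppose that the same signals are recorded twice, with independent Gaussian errors of equal covariance $\Omega$. Combine the records with weights $(1+\mathrm j)/2$ and $(1-\mathrm j)/2$. The real and imaginary parts of the resulting noise are independent, each with covariance $\Omega/2$. Theorem 1 then applies with only the bound $\varsigma$ known. Replicates are used in a similar way in [19].

**Remark 2.** Laws that are known exactly, such as those of a given LTI controller, can be included in (1). They need no data, only the bound $\beta$, and one sets $\hat\theta^i=\theta^i$. The theorem thus verifies any such controller chosen independently of the noise, even for an open-loop unstable plant. In that case $h$ is the closed-loop local gain. Verifying $c$ candidates on the same data replaces $\eta$ by $\eta/c$.

## IV. Lower Bounds on the Amount of Data

We now show that neither the local gain nor the logarithm can be removed from (9). The bounds apply to all methods, including centralized and randomized ones.

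**Theorem 2.** *Consider the networks and data of Example 1, and let $\Lambda_0=\ln(1+r/4)$.*

*(i) Let $T\le\varsigma^2h_0^2\Lambda_0$. Any test that accepts each unstable network with probability at most $1/4$ accepts $\Theta=0$ with probability at most $1/2$.*

*(ii) For any $T$ and any estimator of $G$, there is a network satisfying (5) on which, with probability at least $3/8$, the $\mathcal H_\infty$ error is at least*

$$\frac g4\min\Big\{1,\ \varsigma h_0\sqrt{\Lambda_0/T}\Big\}.$$

*Proof.* See Appendix B.

For $r\ge\sqrt N$, the number $\Lambda_0$ is of order $\ln N$. For fixed $\eta$, part (ii) then matches the error in (9) up to a constant factor. Part (i) matches the sample size when $\varsigma h_0\ge1$.

This is optimality in the minimax sense, over networks and data sets satisfying (A1) and (A2). It does not exclude faster rates for a particular network, or for a designed experiment with exactly known inputs.

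## V. Distributed Control Design

### A. The Modified Supply Rate

Let $G^\circ$ be the system whose impulse response is the real part of that of $\hat G$, that is,

$$G^\circ(\zeta)=\tfrac12\Big(\hat G(\zeta)+\overline{\hat G(\bar\zeta)}\Big).$$

Since $G$ has real coefficients, (8) gives $\|G-G^\circ\|_\infty\le\varepsilon$. In the language of [1], the errors of all subsystems together can be represented by one virtual dissipative system.

**Corollary 3.** *On the event of Theorem 1, suppose that (7) holds. Let $s_d(u,v)$ be any desired supply rate and let $\mu\ge0$. For the model $v=G^\circ u+f$, in which $f$ is free, define*

$$s_\varepsilon=s_d(u,v)-\mu\big(\varepsilon^2\|u\|^2-\|f\|^2\big). \tag{10}$$

*Every controller acting on $(u,v)$ that renders this model dissipative with respect to $s_\varepsilon$ renders the true network dissipative with respect to $s_d$.*

*Proof.* A true trajectory from rest is a model trajectory with $f=(G-G^\circ)u$. By causality, the partial sums of $\varepsilon^2\|u\|^2-\|f\|^2$ are nonnegative. The partial sums of $s_d$ therefore dominate those of $s_\varepsilon$. ∎

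The controller may be nonlinear or predictive, and it may be designed from the same data. If $s_d$ is a QdF, then so is (10).

### B. Design Procedure

Partition $u=\operatorname{col}(d,u_c)$ into disturbances and manipulated variables. Partition $v=\operatorname{col}(z,v_m)$ into performance and measured outputs. We use the internal model controller

$$u_c=Q\,(v_m-G^\circ_{mc}u_c). \tag{11}$$

For real signals, $G^\circ u=\operatorname{Re}(\hat Gu)$. The internal model can thus be run as a network of the local laws $\hat\theta^i$, connected in the same way as the plant.

Let $\mathcal Q$ be a nonempty compact set of stable real rational matrices with $\|Q\|_\infty\le q$. Finite impulse responses with a prescribed communication pattern are one choice. Define

$$J(Q)=\|G_{zd}+G_{zc}QG_{md}\|_\infty,$$

which is the closed-loop gain that $Q$ would achieve with an exact internal model. Define the convex function $J^\circ$ in the same way from $G^\circ$. A standard robustness argument, of the kind used in [8], now turns Theorem 1 into a performance guarantee.

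**Theorem 4.** *On the event of Theorem 1, suppose that (7) holds and $\varepsilon q\le1/2$. Let $Q$ minimize $J^\circ$ over $\mathcal Q$. Then the true network under (11) is well-posed and stable, and its gain from $d$ to $z$ is at most*

$$\min_{\mathcal Q}J+2\varepsilon(1+qS)^2,\qquad S=\|G^\circ\|_\infty+\varepsilon.$$

*Proof.* See Appendix C.

## VI. Illustrative Example

We continue Example 1 with $r=1$, $\ell=N\ge4$, $g=\sqrt N$, $\varsigma=1$ and true parameter $\Theta=0$. By (5), the local gain is at most $7$, while the total gain is at least $\sqrt N$.

**Proposition 5.** *For this family of networks, the following hold.*

*(i) For some $T=O(\ln(N/\eta))$, the test (7) certifies stability with probability at least $1-\eta$.*

*(ii) If $T=o(\sqrt N)$, then the model given by ordinary least squares is unstable with probability tending to one, even if it is fitted with the exact regressors.*

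*(iii) Let $\mathcal S=\mathcal S^1\times\dots\times\mathcal S^N$ be any data-dependent product set that contains the true parameter with probability at least $0.9$, whatever its value in $[-1,1]^N$. If $T\le N/100$, then $\mathcal S$ contains an unstable network with probability at least $1/2$.*

*Proof.* See Appendix D.

In (ii), the local estimates are independent and unbiased. It is the interconnection that turns their errors into a systematic one, which confirms the concern raised in [1].

Part (iii) does not depend on how robustness is checked. Even an exact robust stability test over local uncertainty sets needs $\Omega(N)$ samples. The obstruction is the product structure, which admits the same error in many subsystems at once.

## VII. Conclusion

For LTI networks with known structure and Gaussian measurement noise of known covariance, we have shown that the minimax amount of local data needed for certification is governed by the local gain. Complexifying the local Hankel matrices attains this rate. It also gives a computable error bound, and with it a modified supply rate that is valid for every controller.

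Two questions remain open here. The first is the treatment of non-Gaussian noise, since the proof uses an exact Brownian embedding. The second is whether a first stabilizing controller for an unstable plant can be found at the same rate without a list of candidates.

## Appendix: Proof of Results

### A. Proof of Theorem 1

We condition on the noise-free data. Since $h,\hat h\ge1$, all statements are vacuous unless $24\alpha\le1$, which we now assume. Note that $n\ge2$ and $\Lambda\ge1$.

Let $\omega_t,\omega_t'$ be independent standard real Brownian motions, and set

$$\xi_t=\Omega^{1/2}(\omega_t+\mathrm j\omega_t'),\qquad0\le t\le1.$$

Then $\xi_1$ has the law of $\xi+\mathrm j\xi'$. The entries, indexed by $a$, satisfy

$$d\xi_a\,d\xi_{a'}=0,\qquad d\xi_a\,d\bar\xi_{a'}=2\Omega_{aa'}\,dt.$$

By the first identity, Itô's formula for a holomorphic function $\psi$ has no drift:

$$d\psi(\xi_t)=\sum_a\partial_a\psi(\xi_t)\,d\xi_a. \tag{12}$$

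We need two auxiliary results. The first is a form of the matrix Freedman inequality [16], [17], and we include its proof.

**Lemma 6.** *Let $Z_t=\int_0^t\sum_aH_a\,d\xi_a$, where the $H_a$ are progressively measurable $r_1\times r_2$ matrices. Suppose that $2\varsigma^2\sum_aH_aH_a^*$ and $2\varsigma^2\sum_aH_a^*H_a$ always have norm at most a constant $V>0$. Then*

$$\mathbb P\Big(\sup_{t\le1}\|Z_t\|\ge\sqrt{2V\Lambda}\Big)\le(r_1+r_2)e^{-\Lambda}.$$

*Proof.* The Hermitian matrix $D=\begin{bmatrix}0&Z\\Z^*&0\end{bmatrix}$ has largest eigenvalue $\|Z\|$. Since $\Omega\le\varsigma^2I$,

$$dZ\,dZ^*=2\sum_{a,a'}\Omega_{aa'}H_aH_{a'}^*\,dt\le2\varsigma^2\sum_aH_aH_a^*\,dt,$$

and likewise for $dZ^*dZ$. Hence $(dD)^2\le VI\,dt$.

Work in an eigenbasis of $D$, with eigenvalues $d_k$. The second derivative of $\operatorname{tr}e^D$ in a Hermitian direction $E$ is

$$\sum_{k,l}|E_{kl}|^2\frac{e^{d_k}-e^{d_l}}{d_k-d_l}\le\sum_{k,l}|E_{kl}|^2\frac{e^{d_k}+e^{d_l}}2=\operatorname{tr}(e^DE^2),$$

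where the quotient is read as $e^{d_k}$ if $d_k=d_l$. By Itô's formula, $e^{-c^2Vt/2}\operatorname{tr}e^{cD_t}$ is therefore a nonnegative supermartingale for each $c>0$. It starts at $r_1+r_2$. The maximal inequality with $c=\sqrt{2\Lambda/V}$ gives the claim. ∎

Now regard (6) as a function of a complex noise vector, whose blocks we again denote by $\Xi^i$. Put $U^i=(X^iX^{i\top})^{-1/2}\tilde X^i$. Let $\mathcal O$ be the open set on which, for all $i$,

$$\|\Xi^i\|_F^2<8\varsigma^2pT,\qquad\|U^iU^{i\top}-I\|<1/2. \tag{13}$$

It contains the origin. Write $a\in i$ if the entry $a$ belongs to $\Xi^i$, and in that case put $L_a=\partial_a\hat\theta^i$.

**Lemma 7.** *The map $\hat\Theta$ is holomorphic near the closure of $\mathcal O$ and equals $\Theta$ at the origin. On this closure,*

$$\|\hat\theta^i\|\le B,\qquad2\varsigma^2\sum_{a\in i}L_a^*L_a\le\frac{\delta^2}pI. \tag{14}$$

*Moreover, $\xi_t\in\mathcal O$ for all $t\le1$ with probability at least $1-2ne^{-\Lambda}$.*

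*Proof.* We drop the index $i$ and put $\Gamma_0=XX^\top$ and $\Gamma=\tilde X\tilde X^\top$. On the closure of $\mathcal O$ we have $\|U\|\le m$ and $\|(UU^\top)^{-1}\|\le2$. Thus $\Gamma$ is invertible, which gives holomorphy, and

$$\|\Gamma^{-1}\|\le\frac2{\lambda T},\qquad\|\tilde X^\top\Gamma^{-1}\|\le\frac{2m}{\sqrt{\lambda T}},\qquad\|\tilde X^\top\Gamma^{-1}\tilde X\|\le2m^2.$$

The row $E_0=\tilde Y-\theta\tilde X=[-\theta\ \ 1]\,\Xi$ has norm at most $\beta m\sqrt{\lambda T}$. From $\hat\theta-\theta=E_0\tilde X^\top\Gamma^{-1}$ we obtain $\hat\theta=\theta$ at the origin, and $\|\hat\theta\|\le B$ in general. The residual

$$E=\tilde Y-\hat\theta\tilde X=E_0(I-\tilde X^\top\Gamma^{-1}\tilde X)$$

has norm at most $3\beta m^3\sqrt{\lambda T}$.

Differentiating $\hat\theta\Gamma=\tilde Y\tilde X^\top$ gives

$$d\hat\theta=\big[(d\tilde Y-\hat\theta\,d\tilde X)\tilde X^\top+E\,d\tilde X^\top\big]\Gamma^{-1}.$$

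For a unit vector $c$, it follows that

$$\sum_{a\in i}|L_ac|^2\le(1+2B^2)\|\tilde X^\top\Gamma^{-1}\|^2+2\|E\|^2\|\Gamma^{-1}\|^2\le\frac{(76+72)\beta^2m^6}{\lambda T}.$$

Since $2\cdot148\le18^2$, this proves (14).

It remains to bound the exit probability. At time $1$, the block $\Xi$ is circular Gaussian, with at most $pT$ entries and covariance at most $2\varsigma^2I$. Hence $\mathbb E\exp(\|\Xi\|_F^2/4\varsigma^2)\le2^{pT}$. By Doob's inequality, the first bound in (13) fails at some $t\le1$ with probability at most $2^{pT}e^{-2pT}\le e^{-T}\le e^{-\Lambda}$.

Up to the exit time, (12) gives $UU^\top-I=Z+Z^\top$ with $Z=\int dU\,U^\top$. The coefficients of $Z$ are $H_{lk}=\Gamma_0^{-1/2}e_l(Ue_k)^\top$. They satisfy

$$\Big\|\sum H_{lk}H_{lk}^*\Big\|=\|U\|_F^2\|\Gamma_0^{-1}\|,\qquad\Big\|\sum H_{lk}^*H_{lk}\Big\|=\|U\|^2\operatorname{tr}\Gamma_0^{-1},$$

and both quantities are at most $pm^2/(\lambda T)$. Lemma 6 applies with $V=2p\nu m^2/T\le\delta^2/162$. Except with probability $2p_ie^{-\Lambda}$, it gives $\|UU^\top-I\|\le2\alpha/9<1/2$ up to and including the exit time.

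Outside these events no constraint in (13) becomes active. Finally, $\sum_i(1+2p_i)\le2n$. ∎

We now prove the theorem in four steps.

*Step 1: continuity.* The stable parameters form an open set, on which $h$ and $\gamma$ are continuous. Consider a convergent sequence of parameters with bounded $h$. Along it, $(I-F_{11}\Theta)^{-1}=I+M_{11}\Theta$ is uniformly bounded on $\mathbb D$, so the limit is stable. Thus $h$ is a continuous map from all complex parameters into $[1,\infty]$.

*Step 2: variance bounds.* Fix $|\zeta|=1$, and consider a point in the closure of $\mathcal O$ at which $\hat\Theta$ is stable. In this step, $M$, $h$ and $\gamma$ refer to that point. By (3), $dM=M_c\,d\hat\Theta\,M_r$.

Let $c_i$ be the $i$th column of $M_c$, and let $R_i$ consist of the rows of $M_r$ that belong to $x^i$. For $a\in i$ we have $H_a:=\partial_aM=c_iL_aR_i$. Using (14), $\|R_i\|_F^2\le ph^2$ and $\|c_i\|\le h$, we obtain

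$$\begin{aligned}2\varsigma^2\sum_aH_aH_a^*&=\sum_ic_ic_i^*\;2\varsigma^2\sum_{a\in i}\|L_aR_i\|^2\le\delta^2h^2M_cM_c^*,\\2\varsigma^2\sum_aH_a^*H_a&=\sum_i\|c_i\|^2R_i^*\Big(2\varsigma^2\sum_{a\in i}L_a^*L_a\Big)R_i\le\delta^2h^2M_r^*M_r.\end{aligned} \tag{15}$$

For the whole matrix $M$, both variances in Lemma 6 are therefore at most $\delta^2h^2\gamma^2$.

If $l$ indexes a column of $M_c$, then $M_re_l$ is a part of that column. If $l$ indexes a row of $M_r$, then $e_l^\top M_c$ is a part of that row. In these two cases, the diagonal entries of (15) give, respectively,

$$2\varsigma^2\sum_a\|H_ae_l\|^2\le\delta^2h^4,\qquad2\varsigma^2\sum_a\|e_l^\top H_a\|^2\le\delta^2h^4. \tag{16}$$

For a vector, this sum bounds both variances in Lemma 6. The point of (16) is that $\gamma$ does not appear in it.

*Step 3: the gains remain almost constant.* Let a subscript $t$ denote evaluation at $\hat\Theta(\xi_t)$. Time $0$ then gives the true network, and time $1$ gives the model. Put $h_*=1/(24\alpha)$. Let $\tau_0$ be the exit time from $\mathcal O$, capped at $1$, and define

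$$\tau=\inf\{t\le\tau_0:h_t\le h_*\},\qquad\tau'=\min\big\{\tau_0,\ \inf\{t\in[\tau,\tau_0]:h_t\ge2h_\tau\text{ or }\gamma_t\ge2\gamma_\tau\}\big\},$$

with $\inf\emptyset=\infty$. The statements below concern the case $\tau<\infty$; otherwise the integrands are taken to be zero. By Step 1, on $[\tau,\tau']$ the parameter is stable, $h_t\le2h_\tau\le2h_*$ and $\gamma_t\le2\gamma_\tau$.

Fix a $K$th root of unity $\zeta$. By (12), $M_t(\zeta)-M_\tau(\zeta)$ is a stochastic integral on $[\tau,\tau']$. Divide it by $h_\tau\gamma_\tau$. Likewise, divide the increment of each column of $M_c$ and each row of $M_r$ by $h_\tau^2$. These factors are known at time $\tau$. By (15) and (16), Lemma 6 applies to each normalized integral with $V=16\delta^2$.

There are at most $K(n+1)$ such integrals, each with $r_1+r_2\le n$. Together with Lemma 7, the total failure probability is at most

$$\big(2n+K(n+1)n\big)e^{-\Lambda}\le3Kn^2e^{-\Lambda}=\eta.$$

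From now on we work on the complementary event. There $\tau_0=1$, and all the normalized integrals have norm at most $4\sqrt2\,\alpha$.

To pass to all frequencies, differentiate (3) with respect to $\zeta$:

$$\frac{dM}{d\zeta}=(I+M\bar\Theta)\frac{dF}{d\zeta}(I+\bar\Theta M).$$

On $[\tau,\tau']$, (4) gives $\gamma_t\le\sqrt n/(12\delta)$. The derivative therefore has norm at most

$$\kappa(1+B\gamma_t)^2\le4\kappa B^2\gamma_t^2\le\frac{\kappa nB^2}{36\delta^2}.$$

Every point of the unit circle is within arc length $\pi/K$ of a $K$th root of unity. Moving to that root changes $M_t-M_\tau$ by at most $\pi\delta/18<\alpha/5$.

Since $4\sqrt2+1/5<6$ and $h_\tau,\gamma_\tau\ge1$, the maximum principle yields, for $t\in[\tau,\tau']$,

$$\|M_t-M_\tau\|_\infty\le6\alpha h_\tau\gamma_\tau\le\frac{\gamma_\tau}4,\qquad|h_t-h_\tau|\le6\alpha h_\tau^2\le\frac{h_\tau}4. \tag{17}$$

In particular, $|\gamma_t-\gamma_\tau|\le\gamma_\tau/4$. Neither gain has doubled at time $\tau'$, so $\tau'=1$.

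*Step 4: conclusion.* If $h\le h_*$, then $\tau=0$, and (17) at $t=1$ is statement (i).

If (7) holds, then $\hat h\le h_*/2$, so $\tau\le1$. Suppose that $\tau>0$. Continuity then gives $h_\tau=h_*$, and (17) gives $\hat h\ge3h_*/4$, a contradiction. Hence $\tau=0$ and (i) applies. In particular $h\le4\hat h/3$ and $\gamma\le4\hat\gamma/3$. Since $6(4/3)^2<11$, this proves (ii).

If $60\alpha h\le1$, then (i) gives $48\alpha\hat h\le60\alpha h\le1$. It also gives $\varepsilon\le11(5/4)^2\alpha h\gamma\le18\alpha h\gamma$. This proves (iii). ∎

### B. Proof of Theorem 2

We use the standard reduction to testing against a mixture [20]. Let $\mathbb P_0$ be the law of the data for $\Theta=0$. For $l=1,\dots,r$, let $\mathbb P_l$ be the law when $\theta^i=\vartheta$ on group $l$ and $\theta^i=0$ elsewhere.

This alternative shifts $\ell T$ entries by $\vartheta$, and different groups involve disjoint entries. Under $\mathbb P_0$, the $r$ likelihood ratios are therefore independent. Each has mean $1$ and second moment $\exp(\ell T\vartheta^2/\varsigma^2)$. If

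$$\ell T\vartheta^2/\varsigma^2\le\Lambda_0, \tag{18}$$

their average has variance at most $1/4$. By the Cauchy–Schwarz inequality, the total variation distance between $\mathbb P_0$ and $\bar{\mathbb P}=r^{-1}\sum_l\mathbb P_l$ is then at most $1/4$.

(i) Take $\vartheta=1/g$, so that (18) is the hypothesis on $T$. Each alternative has an eigenvalue at $1$ and is unstable. The test thus accepts with probability at most $1/4$ under $\bar{\mathbb P}$, and at most $1/2$ under $\mathbb P_0$.

(ii) Take $\vartheta=\frac1{2g}\min\{1,\varsigma h_0\sqrt{\Lambda_0/T}\}$. Then (18) holds, and all $r+1$ networks satisfy (5). Denote their transfer matrices by $G_0,\dots,G_r$. Evaluating at $\zeta=1$ on the collective mode of group $l$ gives

$$\|G_l-G_0\|_\infty\ge(1/g-\vartheta)^{-1}-g\ge g^2\vartheta.$$

Let $\mathcal E$ be the event that the estimate is at distance less than $g^2\vartheta/2$ from $G_0$. Since $\mathbb P_0(\mathcal E^c)+\bar{\mathbb P}(\mathcal E)\ge3/4$, either $\mathbb P_0(\mathcal E^c)\ge3/8$ or $\mathbb P_l(\mathcal E)\ge3/8$ for some $l\ge1$. In both cases the error on that event is at least $g^2\vartheta/2$, as claimed. ∎

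### C. Proof of Theorem 4

Put $\Delta=G-G^\circ$. On the true network, (11) reads $u_c=Q(G_{md}d+\Delta_{mc}u_c)$. All blocks are stable and $\|Q\Delta_{mc}\|_\infty\le1/2$, so the loop is well-posed and stable. Moreover, $u_c=\tilde QG_{md}d$, where

$$\tilde Q=(I-Q\Delta_{mc})^{-1}Q,\qquad\|\tilde Q-Q\|_\infty\le2\varepsilon q^2.$$

The closed-loop gain is thus $J(\tilde Q)\le J(Q)+2\varepsilon q^2S^2$.

On $\mathcal Q$ we have $|J-J^\circ|\le\varepsilon(1+2qS)$. Since $Q$ minimizes $J^\circ$, it follows that $J(Q)\le\min_{\mathcal Q}J+2\varepsilon(1+2qS)$. Adding the two estimates gives the result. ∎

### D. Proof of Proposition 5

(i) Here $h\le7$, $\delta$ is a constant multiple of $T^{-1/2}$, and $\Lambda=O(\ln(NT/\eta))$. For $T=\lceil C\ln(N/\eta)\rceil$ with a large absolute constant $C$, both $T\ge\Lambda$ and $60\alpha h\le1$ hold. Theorem 1(iii) applies.

(ii) With exact regressors, the least-squares estimates $\check\theta^i$ are independent $\mathcal N(0,1/T)$ variables. Let $\check A$ be the resulting symmetric state matrix. Put $\mu_k=N^{-1}\sum_i(\check\theta^i)^k$ and $c=\mathbf 1+\operatorname{col}\{\check\theta^i\}$. Since $W\ge\mathbf 1\mathbf 1^\top/N$,

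$$\frac{c^\top(\check A-I)c}N\ge\mu_1+\mu_2+\mu_3+\mu_1^2-\frac{(1+\mu_1)^2}{\sqrt N}.$$

In probability, $T\mu_2\to1$. The variables $T\mu_1$ and $T\mu_3$ are centered, with variances $T/N$ and $15/(NT)$. Also $T/\sqrt N\to0$. The right-hand side multiplied by $T$ therefore tends to $1$ in probability. Hence $\check A$ has an eigenvalue greater than $1$ with probability tending to one.

(iii) Let $\vartheta=2/\sqrt N$. Changing a single $\theta^i$ from $0$ to $\vartheta$ changes the law of all the data by at most $\vartheta\sqrt T/2\le0.1$ in total variation, by Pinsker's inequality. The coverage property at this alternative gives $\mathbb P_0(\vartheta\in\mathcal S^i)\ge0.8$.

By Markov's inequality, $\vartheta$ belongs to at least half of the sets $\mathcal S^i$ with probability at least $0.6$. Also, $0\in\mathcal S$ with probability at least $0.9$. Both events occur with probability at least $1/2$.

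In that case, $\mathcal S$ contains a parameter that equals $\vartheta$ on at least half of the units and $0$ on the rest. Its symmetric state matrix satisfies

$$\mathbf 1^\top A\mathbf 1/N\ge1-1/\sqrt N+\vartheta/2=1,$$

so this network is unstable. ∎
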